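# How much of the true parameter does an optimal test in an ARCH model need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lounis (2012) proposed a test in ARCH-type models that keeps its known-parameter power when the parameter $\theta$ is estimated. His modified estimator is computed from the true $\theta$. We study what can be achieved from a hint about $\theta$ that takes only $M$ values and is independent of the data. The model is locally asymptotically normal, with finite-dimensional $\theta$, known innovation density and the usual conditions for one-step estimation.

For every $M$ we characterize the power envelope. It bounds the lower limit of the power at almost every $\theta$, and it can be approached arbitrarily closely at every $\theta$. When estimating $\theta$ causes a loss of information, a hint with two values does not raise the envelope, while a hint with three values does. A deterministic hint with $M\ge2$ values restores at most the fraction $(1-2/M)^2$ of the lost information, and this is sharp for strong alternatives. As $M\to\infty$, the loss of power has order $\sqrt{\log M}/M$ for deterministic hints and $(\log M)/M^2$ for random hints. We find both leading constants.

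*Keywords:* local asymptotic normality, modified estimator, nuisance parameter, power envelope, ARCH models.

## 1 Introduction

A model for an economic or financial series is often checked by testing it against a small change in its conditional mean and volatility. Part of such a change can usually be imitated by moving the parameters of the model. Power is therefore lost when the parameters are unknown. Consider

$$Y_i=m(\theta,Z_i)+\frac{s}{\sqrt n}G(Z_i)+\Big(\sigma(\theta,Z_i)+\frac{s}{\sqrt n}S(Z_i)\Big)\epsilon_i,\qquad 1\le i\le n.\tag{1.1}$$

Here $Z_i$ contains past observations and possibly covariates, and the $\epsilon_i$ are i.i.d. innovations. Everything is specified except $s\in\{0,1\}$ and $\theta$, which lies in an open set $\Theta\subset\mathbb R^d$. We test $H_0:s=0$ against $H_1^{(n)}:s=1$ at level $\alpha\in(0,1)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\alpha)$.

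Extending Hwang and Basawa (2001), Lounis (2012) expands the log-likelihood ratio as $\mathcal V_n(\theta)-\tau^2/2+o_P(1)$. For known $\theta$, the test that rejects when $\mathcal V_n(\theta)>\tau z$ is optimal. Its asymptotic power is

$$\beta_\infty=\Phi(\tau-z).$$

(That paper prints $\tau^2$ for $\tau$ in this formula.) His Theorem 4.1 asserts the same power for unknown $\theta$. Following Lounis (2011), he corrects one coordinate of an estimator $\hat\theta_n$ by a linear function of $\hat\theta_n-\theta$. The correction requires the true parameter. He suggests evaluating it by the bootstrap, and Lounis (2013) evaluates it from a much longer sample.

Classical theory shows that some outside information is needed. Write $\tau^2=\lambda^2+\kappa^2$, where $\lambda^2$ is the efficient information and $\kappa^2$ is the information lost to $\theta$. With the data alone the optimal power is

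$$\beta_*=\Phi(\lambda-z);$$

see Neyman (1959), Hall and Mathiason (1990), and Choi, Hall and Schick (1996).

Our aim is to find how much of $\theta$ must be revealed to move from $\beta_*$ to $\beta_\infty$. A party who knows $\theta$ and $n$, but neither the data nor $s$, sends one of $M$ messages. Our bounds apply to every test based on the data and this message. In particular they apply to every modified estimator computed from them. The answers do not depend on the dimension $d$.

Several tools come from earlier work. Efficiency bounds that hold almost everywhere go back to Le Cam (1953) and Bahadur (1964). We use the representation of limiting tests (van der Vaart, 1998, Chapter 15), Le Cam's discrete estimators as in Kreiss (1987), and a shift by $n^{-1/4}$ in the manner of Hodges' estimator. Sending a quantity modulo a period, and letting the receiver's data resolve the ambiguity, is the binning idea of Wyner and Ziv (1976), in the lattice form of Zamir, Shamai and Erez (2002). Our use of connectedness is related to the fact that a fixed-point-free map of a connected space cannot be coloured with two closed sets; for such colourings see Aarts, Fokkink and Vermeer (1996).

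Testing under communication constraints has been studied through error exponents (Ahlswede and Csiszár, 1986) and through separation rates and sample sizes (Szabó, Vuursteen and van Zanten, 2023; Canonne and Nimitt, 2026). Here the message describes only a nuisance parameter, and we ask for the local power itself. To our knowledge, only the two extreme cases, no hint and known $\theta$, have been treated before.

Section 2 gives the assumptions. Section 3 reduces the problem to a Gaussian problem in the plane, and Section 4 evaluates the resulting envelope. Section 5 treats hints computed from a reference sample, and Section 6 gives an ARCH example. The proofs are in Section 7 and the Appendix.

## 2 The testing problem when a hint about the parameter is given

### 2.1 Assumptions and notation

Let $P_{n,\theta,s}$ be the law of the data and $E_{n,\theta,s}$ the corresponding expectation. We assume that there are statistics $\Delta_n(\theta)\in\mathbb R^d$ and $\mathcal V_n(\theta)\in\mathbb R$, and covariance matrices

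$$\Gamma(\theta)=\begin{pmatrix}I(\theta)&c(\theta)\\ c(\theta)^\top&\tau^2(\theta)\end{pmatrix},$$

with the following properties. They are required under $P_{n,\theta,0}$, for every $\theta\in\Theta$ and every sequence $\theta_n=\theta+u_n/\sqrt n$ with $u_n$ bounded.

- **(A1)** $(\Delta_n(\theta),\mathcal V_n(\theta))$ converges in law to $\mathcal N(0,\Gamma(\theta))$, and for $s\in\{0,1\}$,
$$\log\frac{dP_{n,\theta_n,s}}{dP_{n,\theta,0}}=u_n^\top\Delta_n(\theta)+s\mathcal V_n(\theta)-\tfrac12\big(u_n^\top Iu_n+2s\,c^\top u_n+s^2\tau^2\big)+o_P(1).$$
- **(A2)** $\Gamma$ is continuous, $I$ is positive definite, and $\tau>0$.
- **(A3)** $\Delta_n(\theta_n)-\Delta_n(\theta)=-Iu_n+o_P(1)$ and $\mathcal V_n(\theta_n)-\mathcal V_n(\theta)=-c^\top u_n+o_P(1)$.
- **(A4)** There is an estimator $\hat\theta_n$ with $\sqrt n(\hat\theta_n-\theta)=O_P(1)$.

Conditions of this kind are standard in time series; see Drost, Klaassen and Werker (1997). In Lounis (2012), Theorem 2.1 is (A1) for the perturbation alone, Proposition 3.1 is the second half of (A3), and condition $(D_1)$ is (A4). His steps $h,h'$ are absorbed here in $G,S$. We put

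$$\kappa=(c^\top I^{-1}c)^{1/2},\qquad \lambda=(\tau^2-\kappa^2)^{1/2}.$$

### 2.2 Tests with a hint

Let $\Sigma_M$ be the set of probability vectors of length $M$. An *$M$-procedure* consists, for each $n$, of tests $T_{n,1},\dots,T_{n,M}$ with values in $[0,1]$ and an arbitrary map $p_n:\Theta\to\Sigma_M$. The hint $j$ is drawn from $p_n(\theta)$ independently of the data, and $T_{n,j}$ is applied. The two parties share no other randomness. The rejection probability is

$$\pi_n(\theta,s)=\sum_{j=1}^M p_{n,j}(\theta)\,E_{n,\theta,s}T_{n,j}.$$

The procedure is *deterministic* if every $p_n(\theta)$ is a vertex of $\Sigma_M$.

## 3 The link between the time series model and a Gaussian problem

Fix $\kappa,\lambda\ge0$. Under $Q_{t,s}$, with $t\in\mathbb R$, we observe independent variables

$$U\sim\mathcal N(t+s\kappa,1),\qquad W\sim\mathcal N(s\lambda,1).$$

For tests $\psi_1,\dots,\psi_M$ based on $(U,W)$, let $a_j(t)$ and $b_j(t)$ be the expectations of $\psi_j$ under $Q_{t,0}$ and $Q_{t,1}$. These functions are continuous. The tests form a *rule of power $\beta$* if for every $t\in\mathbb R$ there is $p(t)\in\Sigma_M$ with

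$$\sum_jp_j(t)a_j(t)\le\alpha,\qquad \sum_jp_j(t)b_j(t)\ge\beta.\tag{3.1}$$

Let $\beta^{\rm r}_M(\kappa,\lambda)$ be the supremum of the powers of such rules. Let $\beta^{\rm d}_M(\kappa,\lambda)$ be the supremum when each $p(t)$ must be a vertex. Both are nondecreasing in $M$. The test $\mathbf 1\{W>z\}$ and the Neyman–Pearson lemma give

$$\beta_*\le\beta_M^{\rm d}\le\beta_M^{\rm r}\le\beta_\infty.$$

**Theorem 3.1.** *Assume (A1)–(A4) and fix $M$. Put $\beta_M(\theta)=\beta_M^{\rm r}(\kappa(\theta),\lambda(\theta))$.*

*(i) For every $M$-procedure and Lebesgue-almost every $\theta$,*

$$\limsup_n\pi_n(\theta,0)\le\alpha\quad\Longrightarrow\quad\liminf_n\pi_n(\theta,1)\le\beta_M(\theta).$$

*This also holds when $n$ is restricted to a fixed infinite set.*

*(ii) For every $\eta>0$ there is an $M$-procedure such that, for every $\theta\in\Theta$ and every $\theta_n=\theta+O(n^{-1/2})$,*

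$$\limsup_n\pi_n(\theta_n,0)\le\alpha,\qquad\liminf_n\pi_n(\theta_n,1)\ge\beta_M(\theta)-\eta.$$

*Both statements hold for deterministic procedures, with $\beta_M^{\rm d}$ in place of $\beta_M^{\rm r}$.*

## 4 Efficiency and power of the optimal test

If $\kappa=0$, all the envelopes equal $\beta_\infty$. In the next four statements we assume $\kappa>0$.

### Two values and three values

**Theorem 4.1.** *For $M\le2$ we have $\beta_M^{\rm d}=\beta_M^{\rm r}=\beta_*$. For $M\ge3$ we have $\beta_M^{\rm d}>\beta_*$.*

Thus, however large $\kappa$ is, one bit about the true parameter can raise the limiting power above $\beta_*$ only on a null set of parameters.

### The fraction of information that is restored

**Theorem 4.2.** *For $M\ge2$ put*

$$\tau_M^2=\lambda^2+\Big(1-\frac2M\Big)^2\kappa^2.$$

*Then*

$$\beta_M^{\rm d}(\kappa,\lambda)\le\Phi(\tau_M-z).\tag{4.1}$$

*Moreover, for fixed $M,\kappa,\lambda,\alpha$, as $h\to\infty$,*

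$$\beta_M^{\rm d}(h\kappa,h\lambda)=\Phi\big(h\tau_M-z+o(1)\big),\qquad \beta_M^{\rm r}(h\kappa,h\lambda)=\Phi\big(h\tau_M+O(1)\big).\tag{4.2}$$

The scaling in (4.2) corresponds to multiplying $(G,S)$ by $h$. In this sense two bits restore one quarter of the lost information and three bits restore $9/16$. Restoring $90\%$ takes 39 values.

### Many values

**Theorem 4.3.** *For fixed $\kappa,\lambda,\alpha$, as $M\to\infty$,*

$$\beta_\infty-\beta_M^{\rm d}\sim\frac\kappa\tau\,\varphi(\tau-z)\,\frac{\sqrt{8\log M}}{M},\qquad \beta_\infty-\beta_M^{\rm r}\sim\frac{2\kappa^2}{\tau}\,\varphi(\tau-z)\,\frac{\log M}{M^2}.$$

### Nearly orthogonal alternatives

**Proposition 4.1.** *There is $C=C(\alpha,\lambda)$ such that, for all $\kappa>0$ and $M\ge3$,*

$$\frac1{CM^2}\exp\Big(-\frac{9\pi^2}{M^2\kappa^2}\Big)\le\beta_M^{\rm d}-\beta_*\le C\exp\Big(-\frac1{2e^2M^2\kappa^2}\Big),\tag{4.3}$$

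*and $\beta_3^{\rm r}-\beta_*\ge C^{-1}\sin^2\kappa$.*

For fixed $\lambda>0$ and small $\kappa$, the whole gap $\beta_\infty-\beta_*$ has order $\kappa^2$. A random hint with three values closes a fixed proportion of it. A deterministic hint with a fixed number of values closes an exponentially small proportion.

### Optimality

The next result says exactly when the conclusion of Theorem 4.1 of Lounis (2012) can be achieved.

**Corollary 4.1.** *Assume (A1)–(A4), and suppose $\kappa(\theta)>0$ for some $\theta$. Allow $M_n$ values at sample size $n$. A procedure with $\pi_n(\theta,0)\to\alpha$ and $\pi_n(\theta,1)\to\Phi(\tau(\theta)-z)$ for every $\theta$ exists if and only if $M_n\to\infty$. It can then be taken deterministic.*

## 5 Generalization to a reference sample

The sender need not know $\theta$. Suppose that it holds an independent sample of size $N_n$ from the null model with the same $\theta$. It sends an $M$-valued, possibly randomized, function of that sample.

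**Proposition 5.1.** *Assume (A1)–(A4). For any $N_n$, the bound of Theorem 3.1(i) holds with $\beta_M^{\rm r}$. If $N_n/n\to\infty$, then for every $\eta>0$ there are messages and tests such that, at every $\theta$, the upper limit of the size is at most $\alpha$ and the lower limit of the power is at least $\beta_M^{\rm r}(\kappa(\theta),\lambda(\theta))-\eta$.*

## 6 An example

Take standard normal innovations, $Y_0=0$, $Z_i=Y_{i-1}$, and

$$m(\theta,y)=\theta_1y,\qquad\sigma^2(\theta,y)=\theta_2+\theta_3y^2,\qquad G(y)=S(y)=\frac h{1+y^2},\quad h>0.$$

Let $\Theta=\{\theta_2>0,\ \theta_3>0,\ |\theta_1|+2\sqrt{\theta_3}<1\}$. The Appendix shows that (A1)–(A4) hold and that $\kappa(\theta)>0$ for every $\theta$. All the preceding results therefore apply.

The simulations of Lounis (2012) use perturbations of this shape, but their null models are centred Gaussian autoregressions with known variance. There $c=0$ by symmetry, so no information is lost and no hint is needed.

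## 7 Proofs of the results

We first record two inequalities. Put $k_*=e^{\lambda z-\lambda^2/2}$.

**Lemma 7.1.** *Let a test $\psi$ have expectations $a(t)$ and $b(t)$ under $Q_{t,0}$ and $Q_{t,1}$. Then*

$$a(t+x)\le\alpha\quad\Longrightarrow\quad b(t)\le\Phi\Big(\sqrt{\lambda^2+(\kappa-x)^2}-z\Big),\tag{7.1}$$

$$b(t)-\beta_*\le k_*\big(a(t+\kappa)-\alpha\big).\tag{7.2}$$

*Proof.* The first is the Neyman–Pearson lemma for $Q_{t+x,0}$ against $Q_{t,1}$. For the second, integrate

$$(\mathbf 1\{W>z\}-\psi)(e^{\lambda W-\lambda^2/2}-k_*)\ge0$$

with respect to $Q_{t+\kappa,0}$. ∎

### Proof of Theorem 3.1

For each $\theta$ choose $v=v(\theta)$ with $v^\top Iv=1$ and $c=\kappa Iv$. If $\kappa>0$, this means $v=I^{-1}c/\kappa$. The proof treats both kinds of procedure together.

#### The upper bound on the power

Every $\theta$ at which (i) fails lies in one of the countably many sets

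$$D=\Big\{\theta:\ \beta_M(\theta)<\frac q{1+\eta},\quad \pi_n(\theta,0)\le(1+\eta)\alpha\ \text{ and }\ \pi_n(\theta,1)\ge q\ \text{ for all }n\ge N\Big\},$$

where $q,\eta$ are positive rationals and $N$ is an integer. Suppose that one such $D$ is not a null set. By Lebesgue's density theorem, some $\theta\in D$ is a density point of the closure of $D$. Hence for each $u\in\mathbb R^d$ there are $u_n\to u$ with $\theta+u_n/\sqrt n\in D$.

Pass to a subsequence along which $(T_{n,1},\dots,T_{n,M},\Delta_n(\theta),\mathcal V_n(\theta))$ converges in law under $P_{n,\theta,0}$. Call the limit $(T_1,\dots,T_M,\Delta,\mathcal V)$. Put $U=v^\top\Delta$. Since $\operatorname{Cov}(U,\mathcal V)=\kappa$, we can write $\mathcal V=\kappa U+\lambda W$ with $U,W$ independent and standard normal. If $\lambda=0$, we adjoin an independent $W$. Define $\psi_j=E[T_j\mid U,W]$.

Fix $t\in\mathbb R$ and choose $\theta_n=\theta+u_n/\sqrt n\in D$ with $u_n\to tv$. By (A1), the likelihood ratios converge in law, jointly with the tests, to

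$$\exp\Big((t+s\kappa)U+s\lambda W-\tfrac12(t+s\kappa)^2-\tfrac12s^2\lambda^2\Big)=\frac{dQ_{t,s}}{dQ_{0,0}}.$$

This limit has mean one. So the ratios are uniformly integrable and the singular parts have vanishing mass. It follows that

$$E_{n,\theta_n,0}T_{n,j}\to a_j(t),\qquad E_{n,\theta_n,1}T_{n,j}\to b_j(t).$$

Let $p(t)$ be a limit point of $p_n(\theta_n)$ along the subsequence. It is a vertex in the deterministic case. Since $\theta_n\in D$,

$$\sum_jp_j(t)a_j(t)\le(1+\eta)\alpha,\qquad\sum_jp_j(t)b_j(t)\ge q.$$

The tests $\psi_j$ do not depend on $t$. Thus the $\psi_j/(1+\eta)$ form a rule of power $q/(1+\eta)>\beta_M(\theta)$, a contradiction. The argument is unchanged if $n$ runs through a fixed infinite set.

#### Preliminary statistics

Round $\hat\theta_n$ to the grid $n^{-1/2}\mathbb Z^d$, and replace it by a fixed point of $\Theta$ if it falls outside $\Theta$. A ball of radius $O(n^{-1/2})$ contains a bounded number of grid points. By a union bound, (A3) therefore holds with $\theta_n=\hat\theta_n$. Define

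$$\theta_n^*=\hat\theta_n+n^{-1/2}(I^{-1}\Delta_n)(\hat\theta_n),\qquad\mathcal V_n^*=(\mathcal V_n-c^\top I^{-1}\Delta_n)(\hat\theta_n).$$

Under $P_{n,\theta,0}$ we then have

$$\sqrt n(\theta_n^*-\theta)=I^{-1}\Delta_n(\theta)+o_P(1),\qquad \mathcal V_n^*=\mathcal V_n(\theta)-c^\top I^{-1}\Delta_n(\theta)+o_P(1).$$

For $\theta_n=\theta+O(n^{-1/2})$, Le Cam's third lemma gives, under $P_{n,\theta_n,s}$,

$$\big(\sqrt n(\theta_n^*-\theta_n),\mathcal V_n^*\big)\xrightarrow{\mathcal D}\mathcal N(sI^{-1}c,I^{-1})\otimes\mathcal N(s\lambda^2,\lambda^2).\tag{7.3}$$

#### Construction near one point

A change in $(\kappa,\lambda)$ leaves $Q_{t,0}$ unchanged. It moves $Q_{t,1}$ in total variation by at most the Euclidean size of the change. Hence $\beta_M(\theta)$ is continuous.

Fix $\vartheta\in\Theta$ and a rule $(\psi_j,p)$ of power $\beta_M(\vartheta)-\eta/3$ for $(\kappa(\vartheta),\lambda(\vartheta))$. Choose $\gamma\in(0,1)$ with $(1-\gamma)\tau(\vartheta)<\eta/3$. Put $g=\gamma I(\vartheta)v(\vartheta)$ and $g'=\gamma/\lambda(\vartheta)$, with $g'=0$ if $\lambda(\vartheta)=0$. Define the continuous functions of $\theta$

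$$\mu=(g^\top I^{-1}c,\ g'\lambda^2),\qquad\varsigma_1=g^\top I^{-1}g,\qquad\varsigma_2=g'^2\lambda^2.$$

At $\vartheta$ we have $\mu=\gamma(\kappa,\lambda)$ and $\varsigma_1,\varsigma_2\le\gamma^2$. Put $\gamma_0=(1-\gamma^2)/2$. On an open neighbourhood $O_\vartheta\subset\Theta$ of $\vartheta$,

$$1-\varsigma_i(\theta)>\gamma_0,\qquad|\mu(\theta)-(\kappa(\vartheta),\lambda(\vartheta))|<\eta/3,\qquad\beta_M(\theta)<\beta_M(\vartheta)+\eta/3.$$

Let $\zeta_1,\zeta_2$ be auxiliary independent standard normal variables. Put $\hat\varsigma_i=\max(1-\varsigma_i(\hat\theta_n),\gamma_0)$ and

$$U_n=\sqrt n\,g^\top\theta_n^*+\hat\varsigma_1^{1/2}\zeta_1,\qquad W_n=g'\mathcal V_n^*+\hat\varsigma_2^{1/2}\zeta_2.$$

Let $T_{n,j}$ be the conditional expectation of $\psi_j(U_n,W_n)$ given the data. Let the hint have law $p_n(\theta)=p(\sqrt n\,g^\top\theta)$.

Take $\theta\in O_\vartheta$ and $\theta_n=\theta+O(n^{-1/2})$, and put $t_n=\sqrt n\,g^\top\theta_n$. Given the data, $(U_n-t_n,W_n)$ is normal with variances at least $\gamma_0$. Its density at any point is thus the expectation of a bounded continuous function of the conditional means and variances. By (7.3), this density converges pointwise to that of $\mathcal N(s\mu(\theta),\mathrm{Id})$.

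Scheffé's lemma gives convergence in total variation. Applying (3.1) at $t_n$, we obtain

$$\pi_n(\theta_n,0)\le\alpha+o(1),\qquad\pi_n(\theta_n,1)\ge\beta_M(\vartheta)-2\eta/3-o(1)\ge\beta_M(\theta)-\eta-o(1).$$

#### Construction on the whole parameter set

Consider the dyadic cubes $\prod_i[l_i,l_i+2^{-m})$, with $m\ge0$, that are contained in some $O_\vartheta$. The maximal ones form a countable partition of $\Theta$. Attach to each the procedure of one such $\vartheta$.

A sender with parameter $\theta'$ uses the cube containing $\theta'+n^{-1/4}(1,\dots,1)$. The statistician uses the cube containing $\hat\theta_n+n^{-1/4}(1,\dots,1)$. Each makes an arbitrary choice if the shifted point is outside $\Theta$.

If $\theta$ lies in a half-open cube, then $\theta+O(n^{-1/2})+n^{-1/4}(1,\dots,1)$ lies in the same cube for large $n$. So, with probability tending to one under $P_{n,\theta_n,s}$, both parties use the cube containing $\theta$. This proves (ii) without any extra hint values. ∎

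### Proof of Theorem 4.1

The assertion for $M\ge3$ follows from Proposition 4.1, proved below. For the first assertion it suffices to show $\beta_2^{\rm r}\le\beta_*$.

Suppose that two tests form a rule of power $\beta_*+k_*\gamma$ with $\gamma>0$. Put $w_j=a_j-\alpha$. By (3.1) and (7.2),

$$\sum_jp_j(t)w_j(t)\le0,\qquad\sum_jp_j(t)w_j(t+\kappa)\ge\gamma\qquad\text{for all }t.\tag{7.4}$$

Hence $\min(w_1,w_2)\le0$ and $\max(w_1,w_2)\ge\gamma$ everywhere. The disjoint closed sets $\{w_1\ge\gamma,\ w_2\le0\}$ and $\{w_2\ge\gamma,\ w_1\le0\}$ cover $\mathbb R$. By connectedness one of them, say the first, is all of $\mathbb R$.

Then $0<w_1-w_2\le1$, and $x=-w_2/(w_1-w_2)$ takes values in $[0,1]$. For any $p\in\Sigma_2$,

$$p_1w_1+p_2w_2=(p_1-x)(w_1-w_2).$$

So (7.4) gives $x(t+\kappa)+\gamma\le p_1(t)\le x(t)$ for all $t$. Iteration gives $x(m\kappa)\le1-m\gamma$ for every $m\geq1$, which is impossible. ∎

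### Proof of Theorem 4.2

Put $\delta=2\kappa/M$, so that $\tau_M^2=\lambda^2+(\kappa-\delta)^2$.

#### The upper bounds on the power

For a deterministic rule of power $\beta$, the closed sets

$$A_j=\{t:a_j(t)\le\alpha,\ b_j(t)\ge\beta\}\tag{7.5}$$

cover $\mathbb R$. We claim that some $A_j$ contains two points $t,t+x$ with $\delta\le x\le(M-1)\delta$.

This is clear if some $A_j=\mathbb R$. Otherwise connectedness gives a point $t_0$ that lies in two of the sets. The $M$ points $t_0+i\delta$, $0\le i<M$, then have at least $M+1$ memberships in the $M$ sets. Some set contains two of these points, which proves the claim.

For such $x$ we have $|\kappa-x|\le\kappa-\delta$. Now (7.1) gives (4.1).

Next consider a random rule of power $\beta$, and put $q=(1-\alpha)/M$. For each $t$, some $j$ satisfies $p_j(t)(1-a_j(t))\ge q$. For this $j$ we have $a_j(t)\le1-q$ and $p_j(t)\ge q$, and therefore $1-b_j(t)\le(1-\beta)/q$. The same tests thus form a deterministic rule at level $1-q$. Applying (4.1) at that level gives

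$$1-\beta_M^{\rm r}\ge q\,\Phi\big(\Phi^{-1}(q)-\tau_M\big).$$

This implies $\beta_M^{\rm r}(h\kappa,h\lambda)\le\Phi(h\tau_M+O(1))$.

#### The construction

It remains to prove the lower bound for $\beta_M^{\rm d}$ in (4.2). For $M=2$ it is attained by $\mathbf 1\{W>z\}$, so let $M\ge3$. We absorb $h$ into $(\kappa,\lambda)$. Then $\delta$ and $\tau_M$ tend to infinity, while $\chi=(\kappa-\delta)/\tau_M$ is a positive constant.

Fix $z'>z$. Let $\psi$ reject when $(U,W)$ is within distance $\tau_M-z'$ of

$$K=\bigcup_{m\in\mathbb Z}\big([\kappa,\kappa+\delta]+2\kappa m\big)\times\{\lambda\}.$$

Put $\psi_j(U,W)=\psi(U-j\delta,W)$, and send $j$ when $t\in[j\delta,(j+1)\delta)$ modulo $2\kappa$. By translation it suffices to study $\psi$ for $t\in[0,\delta]$.

The mean of $Q_{t,1}$ lies in $K$. The probability of acceptance under $Q_{t,1}$ is therefore at most

$$\exp\big(-(\tau_M-z')^2/2\big)=\Phi\big(z'-\tau_M+o(1)\big).$$

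The horizontal distances from $(t,0)$ to the segments of $K$ are $\kappa-\delta+x$, where $x$ runs through $t+2\kappa m$ and $\delta-t+2\kappa m$ for $m\ge0$. By convexity, the corresponding Euclidean distances are at least $\tau_M+\chi x$.

Separating each segment from $(t,0)$ by a line shows that its $(\tau_M-z')$-neighbourhood has $Q_{t,0}$-probability at most $\Phi(-z'-\chi x)$. Since $\max(t,\delta-t)\ge\delta/2$, the size is at most

$$\Phi(-z')+\Phi(-z'-\chi\delta/2)+2\sum_{m\ge1}\Phi(-z'-2\chi\kappa m).$$

This tends to $\Phi(-z')<\alpha$. As $z'>z$ was arbitrary, (4.2) follows. ∎

### Proof of Theorem 4.3

Put $r=\kappa/\tau$, $r'=\lambda/\tau$, $\varphi_1=\varphi(\tau-z)$ and $k=e^{\tau z-\tau^2/2}$. For known $t$ the optimal test is

$$\psi^t=\mathbf 1\{R_t>z\},\qquad R_t=r(U-t)+r'W.$$

Let $q_{t,s}$ be the density of $Q_{t,s}$. For a test $\psi$ with expectations $a(t),b(t)$, define

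$$\mathcal L_t(\psi)=\beta_\infty-b(t)-k(\alpha-a(t))=\int|\psi^t-\psi|\,|q_{t,1}-kq_{t,0}|.\tag{7.6}$$

The second equality holds because $q_{t,1}>kq_{t,0}$ exactly where $\psi^t=1$.

Let $F(y)=\varphi(z+y-\tau)-k\varphi(z+y)$. Then $F$ vanishes only at $0$, and $F'(0)=\tau\varphi_1$. At the parameter $t$, the test $\psi^{t+x}$ has size $\Phi(-z-rx)$ and power $\Phi(\tau-z-rx)$. Hence

$$\mathcal L_t(\psi^{t+x})=\int_0^{rx}F(y)\,dy=Ax^2+O(|x|^3),\qquad A=\tfrac12\tau r^2\varphi_1.\tag{7.7}$$

Put $\nu=1$ for deterministic rules and $\nu=2$ for random rules.

#### The construction

Let $L=2\kappa+2+\sqrt{8\nu\log M}$ and $\delta=L/M$. Take $M$ large enough that $\delta\le1$. Given the hint $j$, let $\hat y$ be the point of $j\delta+L\mathbb Z$ nearest to $U$, and apply $\psi^{\hat y}$.

The sender chooses $y\in\delta\mathbb Z$ with $|y-t|\le\delta$, and sends $y/\delta$ modulo $M$. Under either hypothesis,

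$$\Pr(\hat y\ne y)\le2\Phi(-\sqrt{2\nu\log M})\le M^{-\nu}.$$

We may therefore calculate with $\psi^y$. Multiplying all the tests by $\alpha/(\alpha+M^{-\nu})$ afterwards restores the level. The total cost in power is $O(M^{-\nu})$.

In the deterministic case, take the smallest grid point $y\ge t$. The size of $\psi^y$ is at most $\alpha$, and its power is at least $\Phi(\tau-z-r\delta)$. Thus

$$\beta_\infty-\beta_M^{\rm d}\le r\varphi_1\delta+O(\delta^2+M^{-1}).$$

In the random case, choose between the two grid points adjacent to $t$ so that $E\,\Phi(-z-r(y-t))=\alpha$. Taylor's formula gives $E(y-t)=O(\delta^2)$, and $\operatorname{Var}y\le\delta^2/4$. By (7.6) and (7.7),

$$\beta_\infty-\beta_M^{\rm r}\le A\delta^2/4+O(\delta^3+M^{-2}).$$

These are the two required upper bounds on the loss.

#### The lower bounds on the loss

Let $x>0$. Use the orthonormal coordinates $R=R_t$ and $R'=r'(U-t)-rW$. In them,

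$$|q_{t+x,1}-kq_{t+x,0}|=|F(R-z-rx)|\,\varphi(R'-r'x),$$

and the same formula holds for $x=0$. On the strip $z<R\le z+rx$ we have $\psi^t=1$ and $\psi^{t+x}=0$. Integrating over this strip in (7.6) gives, for every test $\psi$,

$$\mathcal L_t(\psi)+\mathcal L_{t+x}(\psi)\ge H(x):=2\Phi(-r'x/2)\int_0^{rx}\min\big(|F(y)|,|F(y-rx)|\big)\,dy.\tag{7.8}$$

The function $H$ is continuous and positive on $(0,\infty)$. As $x\to0$,

$$H(x)\sim\tau\varphi_1r^2x^2/4=Ax^2/2.$$

As $x\to\infty$, restrict the integral to $|y-rx/2|\le1$. There both terms of the minimum are at least $\exp(-r^2x^2/8-O(x))$. Since $r^2+r'^2=1$, we get $H(x)\ge\exp(-x^2/8-O(x))$.

Consequently, as $\varepsilon\to0$, the inequality $H(x)\le2\varepsilon$ forces

$$x\le\ell=(2+o(1))\sqrt{\varepsilon/A}\qquad\text{or}\qquad x\ge L'=(1-o(1))\sqrt{8\log(1/\varepsilon)}.\tag{7.9}$$

Let $\beta_M$ be the envelope under consideration, and put $\varepsilon=\beta_\infty-\beta_M+M^{-3}$. There is a rule of power $\beta_\infty-\varepsilon$. The construction above shows that $\log(1/\varepsilon)\ge(\nu-o(1))\log M$.

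By (3.1) and (7.6), $\sum_jp_j(t)\mathcal L_t(\psi_j)\le\varepsilon$. So the $M$ sets $\{t:\mathcal L_t(\psi_j)\le\varepsilon\}$ cover $\mathbb R$. By (7.8) and (7.9), each of them meets $[0,L')$ in a set of diameter at most $\ell$. Therefore $M\ell\ge L'$. In the random case this gives

$$\varepsilon\ge(4A-o(1))\frac{\log M}{M^2}.$$

In the deterministic case, use the smaller sets (7.5) with $\beta=\beta_\infty-\varepsilon$. They also cover $\mathbb R$. If $t,t+x\in A_j$ and $0<x\le\ell$, then (7.1) gives

$$\varepsilon\ge\Phi(\tau-z)-\Phi\Big(\sqrt{\lambda^2+(\kappa-x)^2}-z\Big)=(1+o(1))\,r\varphi_1x.$$

We may thus replace $\ell$ by $(1+o(1))\varepsilon/(r\varphi_1)$ in the covering argument. This gives

$$\varepsilon\ge(r\varphi_1-o(1))\frac{\sqrt{8\log M}}M.$$

The term $M^{-3}$ is negligible in both cases. ∎

### Proof of Proposition 4.1

#### The constructions

Let $B(y)=\Phi(\lambda+\Phi^{-1}(y))$, so that $B(\alpha)=\beta_*$ and $B'(\alpha)=k_*$. Put $\varrho_0=\min(\alpha,1-\alpha)/2$. Choose $C_0=C_0(\alpha,\lambda)\ge k_*/(2\varrho_0)$ such that

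$$B(\alpha+y)\ge\beta_*+k_*y-C_0y^2\qquad\text{for }|y|\le\varrho_0.$$

For $|\varrho|\le\varrho_0$, consider the tests

$$\psi_j=\mathbf 1\{\Phi(-W)<\alpha+\varrho\sin(\omega(U-x_j))\}.$$

Conditioning on $U$ gives

$$a_j(t)=\alpha+\varrho e^{-\omega^2/2}\sin(\omega(t-x_j)),$$

$$b_j(t)\ge\beta_*+k_*\varrho e^{-\omega^2/2}\sin(\omega(t+\kappa-x_j))-C_0\varrho^2.$$

For a deterministic rule, take $\delta=2\kappa/3$, $\omega=2\pi/(M\delta)$ and $x_j=j\delta+5\kappa/6$. Send $j$ when $t\in[j\delta,(j+1)\delta)$ modulo $M\delta$.

Modulo $2\pi$, both $\omega(x_j-t)$ and $\omega(t+\kappa-x_j)$ then lie in $[\pi/(2M),5\pi/(2M)]$. Because $M\ge3$, their sines are at least $\sin(\pi/(2M))\ge1/M$. With $\varrho=k_*e^{-\omega^2/2}/(2C_0M)$, the size is at most $\alpha$ and the power is at least $\beta_*+k_*^2e^{-\omega^2}/(4C_0M^2)$. This proves the left inequality in (4.3).

For a random rule with three values, take $\omega=1$, $x_j=2\pi j/3$ and $p_j(t)=(1+\cos(t-x_j))/3$. Then

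$$\sum_jp_j(t)\sin(t'-x_j)=\tfrac12\sin(t'-t).$$

The size is exactly $\alpha$. The choice $\varrho=k_*e^{-1/2}\sin\kappa/(4C_0)$ gives power at least $\beta_*+k_*^2\sin^2\kappa/(16eC_0)$.

#### The upper bound on the gain

Take a deterministic rule of power $\beta_*+k_*\gamma$ with $\gamma>0$, and put $m=\lfloor(eM\kappa)^{-2}\rfloor$. If $m=0$, the bound holds with $C=e^{1/2}$. Suppose $m\ge1$.

Among the points $i\kappa$, $0\le i<Mm$, at least $m$ receive the same hint $j$. Put $w=a_j-\alpha$. At each such point $t$ we have $w(t)\le0$, and $w(t+\kappa)\ge\gamma$ by (7.2). So $w$ has a zero in $[t,t+\kappa)$. Hence $[0,Mm\kappa]$ contains $m$ distinct zeros of $w$ and a point $t^*$ with $w(t^*)\ge\gamma$.

The function $w$ is the convolution of $\varphi$ with a function bounded by one. It is therefore entire, with $|w(\zeta)|\le e^{(\operatorname{Im}\zeta)^2/2}$. Jensen's formula on the disc with centre $t^*$ and radius $\sqrt m$ gives

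$$\gamma\le e^{m/2}(M\kappa\sqrt m)^m\le e^{-m/2}.$$

This proves the right inequality in (4.3). ∎

### Proof of Corollary 4.1

When $\kappa>0$, Theorem 4.3 and monotonicity give $\beta_M^{\rm r}<\beta_\infty$ for every $M$. The set $\{\kappa>0\}$ is open and nonempty. If $M_n\le M$ for infinitely many $n$, Theorem 3.1(i) along those $n$ therefore excludes the required procedure.

Suppose $M_n\to\infty$, and put $m_n=\lfloor M_n^{1/(2d)}\rfloor$. Send $\lfloor m_n\sqrt n\,\theta\rfloor$ modulo $m_n^2$, coordinate by coordinate. This determines

$$\theta_n^\circ=\frac{\lfloor m_n\sqrt n\,\theta\rfloor}{m_n\sqrt n}=\theta+o(n^{-1/2})$$

modulo $(m_n/\sqrt n)\mathbb Z^d$. Let $\bar\theta_n$ be the candidate nearest to $\hat\theta_n$, replaced by a fixed point of $\Theta$ if necessary. By (A4), $\bar\theta_n=\theta_n^\circ$ with probability tending to one.

By (A3), $\mathcal V_n(\bar\theta_n)=\mathcal V_n(\theta)+o_P(1)$. Contiguity extends this to the alternative. The test $\mathbf 1\{\mathcal V_n(\bar\theta_n)>\tau(\bar\theta_n)z\}$ then has the required limits. ∎

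### Proof of Proposition 5.1

The message is independent of the data, and its law depends only on $n$ and $\theta$. It is thus a random hint, which gives the bound.

For the construction, use the procedure of Theorem 3.1(ii). The pairs $(t,p)$ satisfying (3.1) form a closed set. Choosing the lexicographically smallest admissible $p(t)$ therefore makes the maps $p_n$ Borel.

By (A4), the reference sample gives an estimator $\tilde\theta_n=\theta+o_P(n^{-1/2})$. Draw the message from $p_n(\tilde\theta_n)$.

For every deterministic sequence $\theta_n=\theta+o(n^{-1/2})$, (A1) implies that the total variation distance between $P_{n,\theta_n,s}$ and $P_{n,\theta,s}$ tends to zero. The limits in Theorem 3.1(ii) then hold for $\sum_jp_{n,j}(\theta_n)E_{n,\theta,s}T_{n,j}$. Since the sequence is arbitrary, they hold uniformly over any balls about $\theta$ of radius $o(n^{-1/2})$. Choose such balls that contain $\tilde\theta_n$ with probability tending to one, and integrate over the reference sample. ∎

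**Conclusion.** When $\kappa>0$, a modified estimator that receives a bounded amount of information about $\theta$ cannot keep the known-parameter power outside a null set. Theorems 4.2 and 4.3 give the sharp loss for strong alternatives and for large $M$. We have not obtained a closed formula for the envelopes at fixed $M\ge3$ and fixed $(\kappa,\lambda)$. The constructions are uniform on $n^{-1/2}$-neighbourhoods of each parameter; uniformity on compact subsets of $\Theta$ is not claimed.

## Appendix

We verify the assertions of Section 6. The random map $y\mapsto\theta_1y+\sigma(\theta,y)\epsilon$ has Lipschitz constant at most $|\theta_1|+\sqrt{\theta_3}\,|\epsilon|$. The $L^4$ norm of this constant is less than one, locally uniformly on $\Theta$.

There is therefore a stationary ergodic solution, which depends continuously on $\theta$ in $L^4$. The process started at zero approaches it geometrically in $L^4$. Averages of bounded Lipschitz functions of $Y_{i-1}$ thus converge in probability to their stationary means.

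Write $\xi$ for $s/\sqrt n$ in (1.1), and consider the log transition density as a function of $(\theta,\xi)$. At the true null parameter its gradient is

$$\frac{(y,0,0,G)^\top}{\sigma}\,\epsilon_i+\Big(0,\frac1{2\sigma^2},\frac{y^2}{2\sigma^2},\frac S\sigma\Big)^{\!\top}(\epsilon_i^2-1),\qquad y=Y_{i-1}.$$

Let $(\Delta_n,\mathcal V_n)$ be the sum of these gradients divided by $\sqrt n$. The first and second derivatives at the true parameter are polynomials in $\epsilon_i$, whose coefficients are bounded Lipschitz functions of $y$. On a neighbourhood of $(\theta,0)$, the third derivatives are bounded by $C(1+\epsilon_i^2)$. The martingale central limit theorem, the conditional information identity and Taylor's formula give (A1) and (A3).

The matrix $\Gamma$ is continuous by bounded convergence. The matrix $I$ is block diagonal. Its blocks are $E[Y^2/\sigma^2]$ and one half of the Gram matrix of $1/\sigma^2$ and $Y^2/\sigma^2$, under the stationary law. That law has a density, so $I$ is positive definite. The second coordinate of $c$ is $E[S/\sigma^3]>0$. This gives (A2) and $\kappa>0$.

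For (A4), regress $Y_i$ on $Y_{i-1}$, and $Y_i^2$ on $(1,Y_{i-1}^2)$, by least squares with weights $(1+Y_{i-1}^2)^{-2}$. The regression coefficients are $\theta_1$ and $(\theta_2,\theta_3+\theta_1^2)$. The normalized design matrices converge to invertible limits. The error terms of the normal equations are martingale differences with bounded variances. The resulting estimator of $\theta$ is therefore $\sqrt n$-consistent.
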